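\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\opt}{\mathsf{opt}}
\newcommand{\dynamic}{\textnormal{\textsc{dynamic}}}
\newcommand{\policy}{\textnormal{\textsc{policy}}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\har}{\mathcal{H}}

\begin{document}
\title{Online Caching with Multiple Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study caching with multiple predictions that are {\em eviction policies}. In each step the algorithm receives $k$ rankings of the pages. It competes with the best offline schedule that, at every miss, picks one ranking and evicts the top page of its own cache. This benchmark is at least as strong as the best dynamic combination of $k$ suggested caches (Anand, Ge, Kumar, and Panigrahi, 2022), and can be stronger by an unbounded factor. We show that the optimal competitive ratio over all cache sizes is the root $\rho_k>1$ of $\rho-\ln\rho=1+\ln k$. This is exact for fractional algorithms for every $k\ge2$ and for randomized algorithms for every $k\ge332$, and is within $0.58$ in the remaining cases.

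The upper bound follows from a general theorem on learned policies, including softmax policies: on every request sequence, our algorithm pays at most a constant times the optimal cost plus the policy's cross-entropy loss {\em on the optimal schedule's own trajectory}. Finally, for advice that depends arbitrarily on the cache contents, we identify a combinatorial parameter $\kappa$ such that the optimal ratio is $(1+o(1))\ln\kappa$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A cache must decide what to evict before it knows what will be requested. The worst-case price of this uncertainty is well understood: with a cache of $h$ pages, the best {\em competitive ratio} of a randomized algorithm is $\Theta(\log h)$~\cite{FKL91}. Lykouris and Vassilvitskii~\cite{LV21} showed that accurate machine-learned predictions reduce this to a constant ({\em consistency}), while inaccurate ones need not spoil the worst-case bound ({\em robustness}). Their bounds have since been sharpened considerably~\cite{Roh20,Wei20,CZT26,OCRS}.

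Often there are several predictors, and none is right all the time. Anand, Ge, Kumar, and Panigrahi~\cite{AGKP22} gave an $O(\log k)$-competitive algorithm for online covering problems, including caching, against a benchmark called $\dynamic$. This benchmark may use a different one of $k$ suggestions in every step. A suggestion in their model is a complete way of satisfying the current constraint. For caching, it lists the entire contents of the cache.

In this paper, a suggestion is a rule for choosing a victim, and its meaning depends on the cache to which it is applied. This is the form that eviction advice usually takes. LRU, most-recently-used, LFU with counts taken over the request history, and any predictor of next request times all {\em rank} the pages and evict the top page that is present. Adaptive systems such as LeCaR~\cite{VRM18} choose between two eviction rules at each miss, on a single physical cache. How well can an online algorithm do against the best such sequence of choices in hindsight?

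\paragraph{The Policy Framework.}
Along with each request, our algorithm receives $k$ arbitrary rankings. The benchmark $\policy$ is the cheapest schedule in which every victim is the top page of that schedule's cache under one of the current rankings. Since the algorithm does not know the benchmark's cache, it does not even know which $k$ pages are being suggested to the benchmark. More generally, the advice can be a stochastic policy that gives a probability $P(q\mid C)$ of evicting $q$ from cache $C$. We then compare with {\em every} schedule, and charge it the logarithmic loss of its evictions.

\paragraph{Comparison with Prior Work on Multiple Predictions.}
The usual way to combine eviction rules is to simulate each on a private cache and then combine the $k$ resulting solutions~\cite{FKL91,BB00,GWBA02,EKS21}. The results of~\cite{AGKP22}, and those of Antoniadis {\em et al.}~\cite{ACEPS23} for metrical task systems, allow unlimited switching among these solutions. But a schedule that alternates between rules reaches caches that no simulation visits, and it can be arbitrarily cheaper (Section~\ref{sec:problem}). To our knowledge, no ratio independent of $h$ was known against $\policy$, even for $k=2$.

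The first question about a benchmark of this type appears at the end of~\cite{AGKP22}, where the authors ask about the server problem with suggestions that name the server to be moved. Antoniadis {\em et al.}~\cite{ACEPS23} showed that on the line, two such suggestions still leave a lower bound of $\Omega(\log h)$ for $h$ servers. We show that when servers are suggested by ranking their positions, the ratio is governed by the aspect ratio of the metric and not by $h$.

\paragraph{Comparison with Online Learning and Imitation Learning.}
\begin{itemize}
\item[--] A schedule with $M$ misses is described by $M\log_2k$ bits. Treating schedules as experts~\cite{BB00} loses a factor of $h$, which is the cost of moving between two experts. In fact, a short description is not enough: there is advice with at most two options per miss for which no ratio independent of $h$ is possible (Section~\ref{sec:rules}).
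\item[--] Learned caches such as that of Liu {\em et al.}~\cite{LHS20} imitate the optimal offline schedule. The standard obstacle is {\em compounding error}~\cite{RB10}: one mistake leads to states on which the training loss says nothing. Statistical guarantees for training with logarithmic loss are known when the expert belongs to the policy class~\cite{FBM24}. Our guarantee holds on each individual request sequence. We obtain it by changing how the policy is deployed, and we never query the expert.
\end{itemize}

\paragraph{Our Contributions.}
\begin{itemize}
\item[--] For every policy that is {\em regular} in the sense of choice theory, the online cost is at most a constant times the cost plus the logarithmic loss of any schedule (Sections~\ref{sec:frac} and~\ref{sec:int}). Softmax policies and mixtures of rankings are regular.
\item[--] For $k$ rankings we obtain the ratio $\rho_k=\ln k+\ln\ln k+1+o(1)$, up to an additive $0.58$ for randomized algorithms with $k<332$. We prove a lower bound of exactly $\rho_k$ for every $k$ (Section~\ref{sec:lower}). In contrast, deterministic algorithms can be forced to a ratio of $\Omega(h/\log h)$ with two rankings, and algorithms that always obey one of the rankings are not competitive at all.
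\item[--] For advice that depends arbitrarily on the cache, we define a {\em width} that plays the role of the number of predictions. It determines the optimal ratio up to lower order terms (Section~\ref{sec:rules}).
\item[--] For the server problem on metrics of aspect ratio $\Delta$, the optimal ratio is $\Theta(\Delta\log k)$. The lower bound holds for weighted caching, so unit costs are essential to the results above (Section~\ref{sec:server}).
\end{itemize}

The main new tool is a {\em transfer lemma}, proved by a fixed point argument. It shows that one weight per page is enough to follow the effect of a policy on all caches at once. The lemma is combined with familiar ingredients. Multiplicative updates and logarithmic potentials come from online covering~\cite{BBN07,AGKP22}, and exponential weights on caches appear in~\cite{BBK99}. Passing part of the weight of a failed hypothesis to others is the sharing idea of~\cite{HW98}, recently used for the generalized server problem by Hwang~\cite{Hwa26}.

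\section{The Policy Framework}\label{sec:framework}

\subsection{Problem Statement}\label{sec:problem}
There is a set $N$ of $n$ pages and a cache of size $h<n$, initially full. The $m=n-h$ pages outside the cache are called {\em holes}. In step $t$ a page $p_t$ is requested, and it must be in the cache at the end of the step. Fetching a page costs $1$. A {\em fractional} algorithm maintains a vector $x\in[0,1]^N$ of hole masses with $\sum_qx_q=m$, must have $x_{p_t}=0$ after step $t$, and pays for every decrease of a coordinate.

A {\em schedule} $\sigma$ is an offline sequence of caches $C_0,C_1,\dots$ starting from the initial cache. It changes only at a {\em miss}, i.e., when $p_t\notin C_{t-1}$, and then $p_t$ replaces a victim $q_t\in C_{t-1}$. We write $\cost(\sigma)$ for the number of misses.

The requests and the advice are fixed by an oblivious adversary, and the advice for step $t$ is revealed with $p_t$. An algorithm is $c$-competitive against a benchmark if its expected cost is at most $c$ times the benchmark plus a term depending only on $h$ (and on $\Delta$ in Section~\ref{sec:server}). As in~\cite{AGKP22}, the algorithm need not follow any suggestion. We write $x^A=\prod_{i\in A}x_i$ and $\har_j=1+\frac12+\dots+\frac1j$.

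\paragraph{The Multiple Rankings Setting.}
The advice in step $t$ consists of $k$ linear orders of $N\setminus\{p_t\}$. A schedule is {\em supported} if, at each miss, $q_t$ is the first page of $C_{t-1}$ in at least one of these orders. We define
\[
\policy=\min\{\cost(\sigma):\sigma\text{ is supported}\}.
\]

This setting contains that of~\cite{AGKP22} for unweighted caching with integral suggestions. There, step $t$ suggests caches $K_{t,1},\dots,K_{t,k}$, and $\dynamic$ is the least cost of a sequence with $K_0=C_0$ and $p_t\in K_t\subseteq K_{t,s(t)}$ for some $s(t)$. Let ranking $s$ list the pages outside $K_{t,s}$ first. The schedule that follows ranking $s(t)$ always evicts a page outside $K_t$, so each of its misses decreases $|K_t\setminus C_t|$. This quantity starts at $0$ and increases only when $K_t$ fetches a page. Hence $\policy\le\dynamic$.

In the other direction, take $m=1$ and $k=2$. After two misses, a supported schedule can have any of four holes, while simulations of the two rankings have only two. The input can make both simulations miss forever without requesting the other two pages. Then $\policy=2$, while $\dynamic$ for the simulated caches is unbounded.

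\paragraph{The Stochastic Policy Setting.}
A {\em policy} on a set $V$ assigns a number $P(q\mid C)\ge0$ to every $q\in C\subseteq V$, such that
\begin{equation}\label{eq:regular}
\sum_{q\in C}P(q\mid C)\le1,\qquad\text{and}\qquad P(q\mid D)\ge P(q\mid C)\ \text{ whenever }q\in D\subseteq C.
\end{equation}
The second condition is the {\em regularity} axiom~\cite{BM60}: removing other candidates does not make $q$ less likely. It holds when $P(q\mid C)$ is the probability that $q$ is the first page of $C$ in a random ranking. In particular, it holds for the softmax policy $e^{u_q}/\sum_{i\in C}e^{u_i}$ with arbitrary scores $u$. The advice in step $t$ is a policy $P_t$ on $N\setminus\{p_t\}$. The loss of a schedule is
\[
\loss(\sigma)=\sum_{\text{misses }t}\ell_t,\qquad\text{where }\ \ell_t=\ln\frac1{P_t(q_t\mid C_{t-1})}.
\]
For an optimal schedule, this is the cross-entropy objective of behavior cloning.

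\subsection{Our Results}
For $\ell>0$, let $\rho(\ell)$ be the root $\rho>1$ of $\rho-1-\ln\rho=\ell$, and let $\rho_k=\rho(\ln k)$. For example, $\rho_2=2.678\ldots$.

\begin{theorem}\label{thm:upper}
For every $k\ge2$, there is a fractional algorithm that is $\rho_k$-competitive against $\policy$. There is a randomized algorithm whose ratio is $\rho_k$ if $k\ge332$, and at most $\rho_k+0.58$ otherwise.
\end{theorem}

\begin{theorem}\label{thm:lower}
For every $k\ge2$ and $c<\rho_k$, there is a cache size for which no fractional or randomized algorithm is $c$-competitive against $\policy$. For $k=2$ and $h+2$ a power of two, every deterministic algorithm has ratio at least $(h+1)/\log_2(h+2)$.
\end{theorem}

Theorem~\ref{thm:upper} is a special case of our main result.

\begin{theorem}\label{thm:loss}
For every $\gamma\in(0,\frac19]$, there is a randomized algorithm whose expected cost, on every input and for every schedule $\sigma$, is at most
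\[
\frac{\loss(\sigma)+\cost(\sigma)\ln(1/\gamma)}{1-\gamma}+1.
\]
A fractional algorithm attains this bound for every $\gamma\in(0,1)$, without the additive $1$.
\end{theorem}

Suppose an optimal schedule has average loss at most $\ell$ per eviction. With $\gamma=1/\rho(\ell)$, the fractional algorithm then has ratio $\rho(\ell)\le1+\sqrt{2\ell}+\ell$ against $\opt$. The randomized algorithm with $\gamma=\frac19$ has ratio $\frac98(\ell+\ln9)$ without knowing $\ell$. The bound can also be made robust, separately for each eviction:

\begin{theorem}\label{thm:robust}
There is a randomized algorithm whose expected cost, for every schedule $\sigma$, is at most $1+\frac98\sum_{\textnormal{misses }t}\big(\ln18+\min\{\ell_t,\ln h\}\big)$.
\end{theorem}

The algorithms of Theorem~\ref{thm:upper} use polynomially many arithmetic operations per step. For a general policy we use a fixed point and make no claim about running time. Section~\ref{sec:robust} gives an efficient version for softmax policies.

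\section{Fractional Caching Algorithm}\label{sec:frac}

We think of $x^H$ as the weight of the hypothesis that the benchmark's set of holes is $H$. A benchmark that misses on $p$ moves from $H\cup\{p\}$ to some $H\cup\{q\}$. We would like the new hypothesis to inherit the weight of the old one, multiplied by the probability of this move. There are exponentially many such moves, and only the mass $x_p$ is available to pay for all of them.

\subsection{The Transfer Lemma}

\begin{lemma}\label{lem:transfer}
Let $P$ be a policy on $V$, let $x\in\mathbb R_{\ge0}^V$, and let $b>0$. There is a vector $y$ such that:
\begin{itemize}
\item[(a)] $x_q\le y_q\le\max\{x_q,b\}$ for all $q\in V$;
\item[(b)] $\sum_q(y_q-x_q)\le b$;
\item[(c)] $y^{H\cup\{q\}}\ge b\cdot P(q\mid V\setminus H)\cdot x^H$ for all $H\subseteq V$ and $q\in V\setminus H$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume first that $x$ is strictly positive. For $y$ in the box defined by (a), let $R$ be a random set that contains each $i\in V$ independently with probability $1-x_i/y_i$. Define
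\[
g_q(y)=\E\big[P(q\mid R\cup\{q\})\big]\in[0,1].
\]
The map $y\mapsto(\max\{x_q,\,b\,g_q(y)\})_{q\in V}$ is continuous and sends the box to itself. By Brouwer's theorem it has a fixed point $y$.

For (b), we claim that $y_q-x_q=b\,g_q(y)\Pr[q\in R]$. If $y_q=x_q$, both sides are $0$. Otherwise $y_q=b\,g_q(y)$, and the right side is $y_q(1-x_q/y_q)$. Since $R\cup\{q\}$ is independent of the event $q\in R$, we get
\[
\sum_q(y_q-x_q)=b\cdot\E\Big[\sum_{q\in R}P(q\mid R)\Big]\le b.
\]
For (c), the set $R$ is disjoint from $H$ with probability $x^H/y^H$. In that case $R\cup\{q\}\subseteq V\setminus H$. Regularity therefore gives
\[
y_q\ge b\,g_q(y)\ge b\cdot\frac{x^H}{y^H}\cdot P(q\mid V\setminus H).
\]
If $x$ has zero coordinates, add $\varepsilon$ to every coordinate and take a convergent subsequence of the resulting vectors $y$ as $\varepsilon\to0$. All three conditions pass to the limit.
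\end{proof}

For rankings there is an explicit solution. It is computed by a compare-and-swap sweep like the stack update of Mattson {\em et al.}~\cite{MGST70}.

\begin{lemma}\label{lem:sweep}
Consider rankings $\prec_s$ of $V$ with weights $\alpha_s\ge0$ of total at most $1$. Let $P(q\mid C)$ be the largest weight of a ranking in which $q$ is the first page of $C$, or $0$ if there is none. Then $P$ is a policy, and Lemma~\ref{lem:transfer} holds with
\[
y_q=\max\Big\{x_q,\ \max_s\min\big(\{\alpha_sb\}\cup\{x_i:i\prec_sq\}\big)\Big\}.
\]
\end{lemma}

\begin{proof}
Each ranking has one first page in $C$, and that page remains first in any subset containing it. This gives~\eqref{eq:regular}.

Consider a single ranking $1\prec2\prec\cdots$ of weight $\alpha$. Put $z_0=\alpha b$, $z_j=\min\{z_{j-1},x_j\}$, and $y_j=\max\{z_{j-1},x_j\}$. Then $y_j-x_j=z_{j-1}-z_j$, so the total increase is at most $\alpha b$. Also $y_jz_j=x_jz_{j-1}$, so by induction
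\[
y_1\cdots y_j\ \ge\ y_1\cdots y_{j-1}z_{j-1}\ =\ \alpha b\,x_1\cdots x_{j-1}.
\]
If $j$ is the first page of $V\setminus H$, then $H\supseteq\{1,\dots,j-1\}$. Since $y\ge x$, we obtain $y^{H\cup\{j\}}\ge\alpha b\,x^H$. The vector in the statement is the coordinatewise maximum of these vectors over all rankings, so it satisfies (a), (b), and (c).
\end{proof}

\subsection{Online Algorithm and Analysis}
The algorithm spends a $\gamma$ fraction of the freed mass on the transfer, and the rest on a multiplicative update.

\begin{algo}[Fractional caching]\label{alg:frac}
Initially, $x$ is the indicator vector of the holes. On a request $p=p_t$ with $z=x_p>0$:
\begin{enumerate}
\item Apply Lemma~\ref{lem:transfer} to $P_t$ and the restriction of $x$ to $V=N\setminus\{p\}$, with $b=\gamma z$, to obtain $y$.
\item Set $x_p=0$ and $x_q=\min\{1,e^\tau y_q\}$ for $q\in V$, using the least $\tau\ge0$ that gives total mass $m$.
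\end{enumerate}
\end{algo}

By (a) and (b), we have $y\le1$ and $\sum_qy_q\le m-(1-\gamma)z$. So $\tau$ exists whenever $y$ has at least $m$ positive coordinates. The proof below shows that this holds as long as some schedule has finite loss. If it fails, the algorithm may continue arbitrarily.

\begin{proof}[Proof of Theorem~\ref{thm:loss}, fractional case]
Fix a schedule $\sigma$ of finite loss and let $H^*$ be its current set of holes. The potential
\[
\phi=\sum_{q\in H^*}\ln\frac1{x_q}
\]
is non-negative and initially $0$. We show by induction that it stays finite. If $x_p=0$, then $p\notin H^*$ and nothing happens. Otherwise the algorithm pays $z$.

First let $\sigma$ move and replace $x$ by $y$. If $\sigma$ does not miss, $\phi$ does not increase. If its holes change from $H\cup\{p\}$ to $H\cup\{q_t\}$, then its cache was $V\setminus H$, and (c) gives $y^{H\cup\{q_t\}}\ge\gamma e^{-\ell_t}x^{H\cup\{p\}}$. So $\phi$ increases by at most $\ell_t+\ln(1/\gamma)$. In both cases $y$ is positive on the $m$ holes of $\sigma$.

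Now increase $\tau$ continuously from $0$, and suppose that $s$ coordinates currently equal $1$. The total mass grows at a rate equal to the mass of the other coordinates, which is at most $m-s$. At least $m-s$ pages of $H^*$ have value below $1$, so $\phi$ falls at rate at least $m-s$. The mass grows by at least $(1-\gamma)z$ in total, so $\phi$ falls by at least this much. Summing over all steps gives $(1-\gamma)\sum z\le\loss(\sigma)+\cost(\sigma)\ln(1/\gamma)$.
\end{proof}

\section{Integral Caching Algorithm}\label{sec:int}

Standard online rounding of Algorithm~\ref{alg:frac} loses a factor of $2$~\cite{BBK99}. To avoid this, we apply the transfer lemma directly to a distribution over caches.

For a weight vector $w$ and a set $U$, let $e_r(w_U)=\sum_{A\subseteq U,|A|=r}w^A$, which is $0$ for $r<0$. Let $\nu_r(w_U)$ be the distribution on $r$-subsets of $U$ with probabilities $w^A/e_r(w_U)$. By Newton's inequalities, the sequence $e_r(w_U)$ is log-concave in $r$. We also need the following known coupling (see~\cite{BBKM12}).

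\begin{lemma}\label{lem:resize}
Let $w$ be positive on $U$ and $0\le r<|U|$. A sample from $\nu_r(w_U)$ can be turned into one from $\nu_{r+1}(w_U)$ by adding a page. The reverse can be done by removing a page.
\end{lemma}

\begin{proof}
Take independent samples $A\sim\nu_r$ and $B\sim\nu_{r+1}$, and a uniformly random $q\in B\setminus A$. The triple $(A,B,q)$ has probability proportional to $w^Aw^B/|B\setminus A|$. The involution $(A,B,q)\mapsto(B\setminus\{q\},A\cup\{q\},q)$ preserves this quantity. Hence $A\cup\{q\}\sim\nu_{r+1}$ and $B\setminus\{q\}\sim\nu_r$.
\end{proof}

We call repeated use of this lemma in one direction {\em resizing}.

\subsection{Online Algorithm}
The algorithm maintains deterministic weights $w$ and a random set of holes $S\sim\nu_m(w_N)$. Initially, $w$ is the indicator vector of the holes.

To avoid degenerate cases, before step $t$ we replace all zero weights by a small positive number. We choose it so that the new distribution is $(1-\varepsilon)$ times the old one plus $\varepsilon$ times another distribution, with $\varepsilon\le2^{-t-1}/(h+2)$. With probability $\varepsilon$, we redraw $S$ from the latter. We call this the {\em perturbation}.

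\begin{algo}[Randomized caching]\label{alg:int}
On a request $p=p_t$, let $V=N\setminus\{p\}$.
\begin{enumerate}
\item Scale $w$ so that $e_m(w_V)=e_{m-1}(w_V)$. Put $\pi=w_p/(1+w_p)$ and $b=\gamma\pi(1+\frac72\pi)$.
\item Apply Lemma~\ref{lem:transfer} to $P_t$, $w_V$, and $b$ to obtain $y$. Put $\delta=y-w_V$, and for $J\subseteq V$ define
\[
\lambda(J)=\delta^J\,e_{m-|J|}(w_{V\setminus J})\,/\,e_m(y).
\]
\item If $p\notin S$, keep $S$ and put $J=\emptyset$. If $p\in S$, choose each nonempty $J$ with probability $\lambda(J)/\pi$, and $J=\emptyset$ with the remaining probability. Resize $S\setminus(J\cup\{p\})$ to $m-|J|$ pages using the weights $w_{V\setminus J}$, and add $J$ to obtain the new $S$.
\item Replace $w_V$ by $y$ and set $w_p=0$.
\end{enumerate}
\end{algo}

Scaling does not change the distribution. After scaling, $e_m(w_N)=(1+w_p)e_m(w_V)$, so $\pi=\Pr[p\in S]$. Expanding $y=w_V+\delta$ shows that $\lambda$ is a probability distribution. All the sampling can be done by dynamic programming over the pages.

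\subsection{Analysis}
We first check that the algorithm is valid. Note that $\gamma\le\frac19$ implies $b\le\frac92\gamma\pi\le\pi/2$.

\begin{lemma}\label{lem:valid}
We have $e_m(y)\le e^b\,e_m(w_V)$. The probabilities in the third line are well defined, and the new set $S$ has distribution $\nu_m(y)$.
\end{lemma}

\begin{proof}
Log-concavity and the scaling imply $e_r(w_V)\le e_m(w_V)$ for all $r$. Also $e_j(\delta)\le b^j/j!$ by (b). Hence
\[
e_m(y)\le\sum_je_j(\delta)\,e_{m-j}(w_V)\le e^b\,e_m(w_V).
\]
It follows that $\lambda(\emptyset)\ge e^{-b}\ge1-\pi$. So the probabilities are well defined, and $J$ has distribution $\lambda$ overall.

Given $p\notin S$, we have $S\sim\nu_m(w_V)$. Given $p\in S$, we have $S\setminus\{p\}\sim\nu_{m-1}(w_V)$, independently of $J$. Conditioned further on $J$ and $S\cap J$, the set being resized has distribution $\nu_r(w_{V\setminus J})$ with $r=m-1-|S\cap J|$. Thus, in every case, the new set is the union of $J$ and a sample from $\nu_{m-|J|}(w_{V\setminus J})$. It equals a given $m$-set $A$ with probability $\sum_{J\subseteq A}\delta^Jw^{A\setminus J}/e_m(y)=y^A/e_m(y)$.
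\end{proof}

Next, we bound the cost of a step.

\begin{lemma}\label{lem:cost}
The expected cost $c_t$ of Algorithm~\ref{alg:int} in step $t$ satisfies $(1-\gamma)c_t+b\le\pi+\pi^2/2$.
\end{lemma}

\begin{proof}
The pages fetched are $p$, with probability $\pi$, and those removed by resizing. There are at most $\max\{|J|-1,0\}\le\binom{|J|}2$ of the latter.

The ratio $e_m/e_{m-1}$ is non-decreasing in each weight. Indeed, its derivative has the sign of $e_{m-1}^2-e_me_{m-2}\ge0$, evaluated on the other weights. Therefore $e_m(y)\ge e_{m-1}(y)$, and log-concavity gives $e_{m-2}(y)\le e_m(y)$. For distinct pages $i$ and $j$,
\[
\Pr[i,j\in J]=\delta_i\delta_j\,\frac{e_{m-2}(y_{V\setminus\{i,j\}})}{e_m(y)}\le\delta_i\delta_j.
\]
Summing over pairs gives $c_t\le\pi+b^2/2$. Using the definition of $b$ and $b\le\frac92\gamma\pi$, we get
\[
(1-\gamma)c_t+b\le\pi+\pi^2\Big(\tfrac72\gamma+\tfrac{81}8\gamma^2(1-\gamma)\Big).
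\]
The coefficient of $\pi^2$ is increasing for $\gamma\in(0,\frac19]$ and equals $\frac12$ at $\gamma=\frac19$.
\end{proof}

Fix a schedule $\sigma$ of finite loss, with current holes $H^*$. We use the potential
\[
\phi=-\ln\Pr[S=H^*]=\ln e_m(w_N)-\ln w^{H^*}.
\]

\begin{lemma}\label{lem:pot}
Let $\phi$ and $\phi'$ be the potentials before and after Algorithm~\ref{alg:int} and $\sigma$ serve $p_t$. Then $(1-\gamma)c_t+\phi'-\phi$ is at most $\ell_t+\ln(1/\gamma)$ if $\sigma$ misses, and at most $0$ otherwise.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:valid}, the first term of $\phi$ increases by at most $b-\ln(1+w_p)=b+\ln(1-\pi)$. If $\sigma$ does not miss, then $w^{H^*}$ does not decrease. By Lemma~\ref{lem:cost}, the expression in the statement is at most $\pi+\pi^2/2+\ln(1-\pi)\le0$.

If $\sigma$ misses, then by (c) the product $w^{H^*}$ is multiplied by at least $be^{-\ell_t}/w_p$. Since $w_p(1-\pi)=\pi$, we get $\phi'-\phi\le b+\ln(\pi/b)+\ell_t$. The expression in the statement is therefore at most
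\[
\ell_t+\ln\frac1\gamma+\Big(\pi+\frac{\pi^2}2-\ln\big(1+\tfrac72\pi\big)\Big).
\]
The term in parentheses is convex in $\pi$, vanishes at $0$, and is negative at $1$ because $e^{3/2}<\frac92$. So it is non-positive on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}, randomized case]
The potential is non-negative and initially $0$. A perturbation has expected cost at most $\varepsilon h$ and raises $\phi$ by at most $-\ln(1-\varepsilon)\le2\varepsilon$. These terms total at most $\frac12$. Summing Lemma~\ref{lem:pot} over all steps and dividing by $1-\gamma\ge\frac89$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Use the policy of Lemma~\ref{lem:sweep} with all weights $1/k$. A supported schedule has loss $\ln k$ per miss, so Theorem~\ref{thm:loss} gives the ratio $\ln(k/\gamma)/(1-\gamma)$. This equals $\rho_k$ for $\gamma=1/\rho_k$. The randomized algorithm can use this value when $\rho_k\ge9$, i.e., when $k\ge e^8/9=331.2\ldots$.

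For smaller $k$, take $\gamma=\frac19$ to get the ratio $\frac98\ln(9k)$. Since $\rho'(\ell)=\rho/(\rho-1)\ge\frac98$ when $\rho\le9$, the excess over $\rho_k$ is largest at $k=2$. There it is less than $3.252-2.678<0.58$.
\end{proof}

\subsection{Robust and Efficient Algorithms}\label{sec:robust}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
The function $\frac12P_t(q\mid C)+\frac1{2|C|}$ is a policy. Its loss at a miss is at most $\ln2+\min\{\ell_t,\ln h\}$. Apply Theorem~\ref{thm:loss} with $\gamma=\frac19$.
\end{proof}

Rankings that are only nearly right can be handled in the same way. Giving probability $\frac1{r(r+1)}$ to the $r$-th page of $C$ in a ranking defines a policy. (Inverse-square rank weights are also used in~\cite{OCRS}.) Averaging over $k$ rankings gives expected cost $O(1+\sum_t\log(2kr_t))$ for every schedule, where $r_t$ is the best rank of its victim within its own cache.

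Finally, suppose $P_t$ is given by a random ranking that we can sample. For softmax, one sorts the pages by independent exponential variables of rates $e^{u_q}$. Draw $n$ rankings and give the $j$-th the weight $\frac1{j(j+1)}$. For each page, add a ranking that starts with it and has weight $\frac1{n(n+1)}$. Now use Lemma~\ref{lem:sweep}. Consider an eviction of a fixed schedule, and let $j$ be the first sample that selects its victim in an infinite sequence of samples. Then $\E j=e^{\ell_t}$, and the new loss is at most $\ln(2j^2)$ whether or not $j\le n$. By Jensen's inequality, its expectation is at most $2\ell_t+\ln2$. So Theorem~\ref{thm:loss} holds for an efficient algorithm, with $\loss(\sigma)$ replaced by $2\loss(\sigma)+\cost(\sigma)\ln2$.

\section{Lower Bound for Multiple Rankings}\label{sec:lower}

We make the requests uniformly random, so that the rankings carry no information about the future. The benchmark still gains, because it can choose the luckiest path in a branching process. We use the following case of the Hammersley--Kingman--Biggins theorem.

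\begin{theorem}[\cite{Ham74,Kin75,Big76}]\label{thm:brw}
Give the nodes of the infinite $k$-ary tree independent exponential values of mean $1$. Let $M_d$ be the largest total value of a path with $d$ nodes starting at the root. Then $M_d/d$ converges almost surely to the root $a>1$ of $a-1-\ln a=\ln k$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $n$ be the number of nodes in the complete $k$-ary tree with $d$ levels, and let $h=n-1$. The input is divided into rounds. At the start of a round, we identify the pages with the nodes so that the benchmark's hole is the root, and declare only the root {\em alive}. When an alive node is requested, it dies and its children become alive. If it has children, the $s$-th ranking starts with its $s$-th child. All other rankings are fixed arbitrarily. The round ends when no node is alive.

Consider the schedule whose hole follows the path to the leaf that dies last. It is supported and has exactly $d$ misses in the round. At the last of them it follows the first ranking, so its hole at the start of the next round is determined by past requests. Thus $\policy\le Rd$ after $R$ rounds.

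Now let the requests be independent and uniform. We may generate them by giving each page a Poisson clock of rate $1$. The times for which the nodes of a round stay alive are independent exponential variables of mean $1$, so the duration of a round is distributed as $M_d$. By Wald's identity, $R$ rounds contain $nR\cdot\E M_d$ requests in expectation. Conditioned on the past, each request costs any fractional or randomized algorithm at least $1/n$ in expectation. The end of round $R$ is a stopping time, so the expected total cost is at least $R\cdot\E M_d$. Letting $R\to\infty$ shows that the ratio is at least $\E M_d/d$. By Theorem~\ref{thm:brw} and Fatou's lemma, this exceeds $c$ for large $d$.

For a deterministic algorithm, take $k=2$ and $n=2^d-1$, and always request the algorithm's hole. Every completed round contains at least $n$ requests and costs the benchmark $d$. An unfinished round costs the benchmark less than $d$, since it can follow the path to an alive node. The ratio is therefore at least $n/d$.
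\end{proof}

It is also necessary to evict pages that no ranking recommends for the algorithm's own cache. Take $m=1$, and let the first miss offer victims $a$ and $b$. With probability $\frac12$ each, continue with $a,a',a,a',\dots$ or with $b,b',b,b',\dots$, where both rankings always start with the other page of the pair. Then $\policy=1$. An algorithm that only makes recommended evictions misses forever with probability $\frac12$.

\section{Caching with General Rules}\label{sec:rules}

We now allow advice that depends on the cache in any way. A {\em rule} on a finite set $V$ assigns to each $C\subseteq V$ a set $A(C)\subseteq C$ of permitted victims. The advice in step $t$ is a rule $A_t$ on some $V_t\subseteq N\setminus\{p_t\}$. The benchmark is the least cost of a schedule with $q_t\in A_t(C_{t-1}\cap V_t)$ at every miss, or infinity if there is none.

Call $D\subseteq V$ {\em ambiguous} if for each $q\in D$ there is a set $C$ with $D\subseteq C\subseteq V$ and $q\in A(C)$. The {\em width} of $A$ is the largest size of an ambiguous set. The rule defined by $k$ rankings has width at most $k$, since each page of an ambiguous set is its first page in some ranking. The {\em two-page rule} has $|V|=2$ and $A(C)=C$.

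\begin{theorem}\label{thm:width}
Consider a family of rules that contains the two-page rule and is closed under renaming pages. Let $\kappa$ be the supremum of their widths. If $\kappa$ is finite, the optimal randomized competitive ratio over all cache sizes lies between $\har_\kappa$ and $\rho_\kappa+0.58$. If $\kappa$ is infinite, the ratio is unbounded.
\end{theorem}

The number of permitted victims does not control the width. For example, on the pages $1,\dots,\kappa,1',\dots,\kappa'$, permit only $j$ when $j\in C$ and $j'$ is the only primed page missing from $C$. This rule never permits two victims, but its width is at least $\kappa$.

The lower bound uses a version of the classical random-order argument~\cite{FKL91}. By Yao's principle it suffices to consider deterministic algorithms. We may also assume that they are {\em lazy}, i.e., fetch only the requested page~\cite{BE98}.

\begin{lemma}\label{lem:end}
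Let $W,G_1,\dots,G_K$ be disjoint sets of pages with $|G_i|=T$, and let $T'=|W|+KT-h\in[1,T]$. Suppose every fetch costs at least $1$, and fetching a page of any $G_i$ costs an integer $\omega$. Let $i_1,\dots,i_K$ be a uniformly random order, independent of the input so far. In stage $s=0,\dots,K-1$, make $\omega KT$ passes over $W_s=W\cup G_{i_1}\cup\dots\cup G_{i_s}$, with fixed advice. Then a deterministic lazy algorithm pays at least $\omega T'(\har_K-1)$ in expectation.
\end{lemma}

\begin{proof}
Let $1\le s\le K-1$. If the cache contains $W_{s-1}$ at the end of stage $s-1$, let $Y_s$ be the number of pages of $G_{i_s}$ missing at that time. Otherwise let $Y_s=T$. In the first case, at least $T'$ pages of the $K-s+1$ unrequested groups are missing. So $\E Y_s\ge T'/(K-s+1)$.

If the first case always applies, the algorithm pays at least $\omega\sum_sY_s$. Otherwise it missed in every pass of some stage, and paid at least $\omega KT\ge\omega\sum_sY_s$.
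\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
For the upper bound, let $q\in D\subseteq N\setminus\{p_t\}$. Put $P_t(q\mid D)=1/\kappa$ if $q\in A_t(C)$ for some $C\supseteq D\cap V_t$, and $P_t(q\mid D)=0$ otherwise. Shrinking $D$ preserves the condition. For fixed $D$, the pages satisfying it form an ambiguous set, so there are at most $\kappa$ of them. Hence $P_t$ is a policy. Every permitted eviction has loss $\ln\kappa$, and we conclude as in the proof of Theorem~\ref{thm:upper}.

For the lower bound, take a rule $A$ of the family with an ambiguous set $D=\{1,\dots,K\}$. We show that the ratio is at least $\har_K$. Let $X=V\setminus D$, and for each $j\in D$ choose $X_j\subseteq X$ with $j\in A(D\cup X_j)$. Let $T>|X|$ and $h=2|X|+KT$. At the start of a round, label the benchmark's cache as $X$, a copy $X'$ of $X$, and copies $D_1,\dots,D_T$ of $D$. Let $G_i$ consist of the $T$ copies of $i\in D$. Draw a random order $i_1,\dots,i_K$, and put $j=i_K$. The round has three parts.
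\begin{itemize}
\item[--] For each $u\in X$, request a new page, with the two-page rule on $u$ and its copy $u'$. The benchmark evicts $u'$ if $u\in X_j$, and $u$ otherwise. Its cache now meets $X$ in $X_j$.
\item[--] For each $r=1,\dots,T$, request a new page, with the rule $A$ on $D_r\cup X$. The benchmark evicts the copy of $j$ in $D_r$.
\item[--] Apply Lemma~\ref{lem:end}, where $W$ is the set of new pages of this round, $\omega=1$, and $T'=T-|X|$. The benchmark has no misses in this part.
\end{itemize}
Here a new page is one that has never been requested and was not initially cached. The input in the first two parts does not depend on the order. The benchmark pays $|X|+T$, and the algorithm pays at least $|X|+T+(T-|X|)(\har_K-1)$ in expectation. At the end of the round the input determines $j$, and hence the benchmark's cache, so rounds can be repeated indefinitely. The ratio of the two costs tends to $\har_K$ as $T\to\infty$.
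\end{proof}

\section{Weighted Caching and the Server Problem}\label{sec:server}

In the server problem, the pages are the points of a metric space and the cache is the set of points occupied by $h$ servers. Replacing $q$ by $p$ costs their distance. A ranking now recommends moving the server at its first occupied point, and $\policy$ is the least cost of a supported schedule. Weighted caching with page weights $\omega_p$ is the case of the distance $(\omega_p+\omega_q)/2$, up to an additive constant.

\begin{theorem}\label{thm:server}
Let $k\ge2$ and $\Delta\ge1$ be integers. Over all $h$ and all finite metrics with nonzero distances in $[1,\Delta]$, the optimal randomized ratio against $\policy$ is $\Theta(\Delta\log k)$. The lower bound holds for weighted caching with weights $1$ and $\Delta$.
\end{theorem}

\begin{proof}
For the upper bound, ignore the distances and use Theorem~\ref{thm:upper}.

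For the lower bound, let the pages be the nodes of a complete $k$-ary tree with $K=k^\Delta$ leaves. Leaves have weight $\Delta$ and internal nodes have weight $1$. Let $h=n-1$, with the hole initially at the root. A round first requests the internal nodes level by level, with the $s$-th ranking starting with the $s$-th child of the requested node. A supported schedule can thereby move its hole to any chosen leaf at cost $\Delta$.

Next apply Lemma~\ref{lem:end}, with $W$ the set of internal nodes, one group for each leaf, $T=T'=1$, and $\omega=\Delta$. Finally, request the remaining leaf $i_K$, with rankings that start with the root. By choosing this leaf, the benchmark pays $2\Delta$ and returns to its initial state. The algorithm pays at least $\Delta(\har_K-1)$ in expectation. Repeating the round gives a ratio of at least $(\har_K-1)/2=\Omega(\Delta\log k)$.
\end{proof}

\section{Future Directions}\label{sec:future}

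We have shown that eviction policies can be combined at a price independent of the cache size, and that this price is governed by logarithmic loss. Our bounds leave the randomized ratio for two rankings between $2.678$ and $3.252$. Extending the randomized part of Theorem~\ref{thm:loss} to all $\gamma<1$ would close this gap, and would give a ratio tending to $1$ as the loss vanishes. It would also be useful to compute the vector of Lemma~\ref{lem:transfer} efficiently for every policy. Finally, our advice depends on a schedule only through its current cache. Policies with internal state, such as FIFO, and suggestions that name cache slots call for a notion of width that accounts for the schedule's history.

\end{document}
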